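\documentclass[preprint,11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\T}{\mathbb{T}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\begin{frontmatter}
\title{A precision barrier for symmetry-channel schemes: emergent symmetry in
conservative Allen--Cahn and Cahn--Hilliard flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Isotypic spectral schemes keep symmetric phase-field data exactly symmetric,
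and they can follow a small asymmetry with relative accuracy until it becomes
visible. We show that such guarantees do not extend to the final steady state.
For the conservative Allen--Cahn and Cahn--Hilliard equations with the quartic
potential, on suitable planar periodic cells, we construct a ball of data of
radius proportional to $\delta$ whose solutions all converge to stripes of one
orientation. The data have no mirror symmetry, yet every solution passes within
$e^{-cT}$ of an unstable mirror-symmetric state. Here $T=\delta^{-2}$ at a
critical parameter value, and $T=\sigma^{-1}\log(1+\sigma/\delta^2)$ when the
initial pattern has a small growth rate $\sigma>0$. We grant the scheme exact
time integration, unbounded exponents, and errors relative to each stored
channel. In every orthogonal or Parseval system of channels, and for all
positions of the frame outside a set of measure $e^{-cT}$, worst-case rounding
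with at most $cT$ bits produces the opposite orientation, while $CT$ bits
suffice. We also treat round-to-nearest checkpoints in a fixed linear format
whose precision and underflow exponent are at most a small multiple of $T$. For
a randomly placed and reflected datum, such a checkpoint of the exact solution,
taken during the passage, predicts the orientation hardly better than a coin.
For the non-conserved Allen--Cahn equation, by contrast, $O(\log(1/\delta))$
bits suffice for data in $[-1,1]$ that lie at depth $\delta$ inside the basin of
a pure phase.
\end{abstract}

\begin{keyword}
Cahn--Hilliard equation \sep conservative Allen--Cahn equation \sep
floating-point arithmetic \sep symmetry breaking \sep lower bound \sep
long-time simulation
\end{keyword}
\end{frontmatter}

\section{Introduction}\label{sec:intro}

Rounding can send a phase-field simulation to the wrong steady state. The known
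examples start from symmetric data, whose symmetry the computation
destroys~\cite{LQTY}. Li and Liu~\cite{LL} repair this by storing the symmetry
components, or \emph{channels}, of the field separately. Zero channels then stay
zero \cite[Thm.~4.2]{LL}. Under explicit hypotheses, a genuine asymmetry of size
$\delta$ is followed with relative accuracy until it first becomes visible, even
when $\delta$ is far below the unit roundoff \cite[Thm.~4.5, Cor.~4.6]{LL}.
Unknown centres are handled by one shift of the frame at $t=0$, in the
canonical-frame method CF-ISM \cite[Thm.~4.8]{LL}. The channel method is also
applied in \cite[\S7.5]{LL} to the conservative Allen--Cahn and Cahn--Hilliard
equations,
\begin{equation}\label{eq:pde}
 \partial_tu=\cM\big(-\cD u+u-u^3-\overline{u-u^3}\big),
 \qquad \cD=-\kappa^2\Delta,\qquad \cM=1\ \text{ or }\ \cM=\cD ,
\end{equation}
where the bar denotes the spatial mean.

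One may hope to continue these guarantees to $t=\infty$, perhaps with a larger
group or a better basis. Some condition on the datum is needed, since data on a
basin boundary are sensitive to any error. So we ask: \emph{if all data within
distance $\delta$ share the same fate, how many bits does a channel scheme need
to compute that fate?} For \eqref{eq:pde} the answer can be $\delta^{-2}$ rather
than $\log(1/\delta)$.

\paragraph{The mechanism in brief}
The flow can create a symmetry that the datum does not have. In our example the
solution is governed by three Fourier amplitudes $a_1,a_2,a_3$. The quantity
$I=|a_1|^2-|a_2|^2$ satisfies an equation of the form
\begin{equation}\label{eq:intro}
 \dot I=\mu(t)\,I .
\end{equation}
The sign of $I$ never changes, and it selects the final pattern. The solution
first lingers for a long time near vertical stripes, where $\mu<0$, and $I$
becomes exponentially small. It then moves to a rhombic pattern, where $\mu>0$.
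The set $I=0$ consists of states with a mirror axis in an arbitrary position. It
is a cone and not a subspace, so no channel measures the distance to it.

\paragraph{Main contributions}
Let $\sigma$ be the scaled growth rate of the vertical stripes, and put
\begin{equation}\label{eq:T}
 T=\sigma^{-1}\log(1+\sigma/\delta^2)\quad(\sigma>0),
 \qquad T=\delta^{-2}\quad(\sigma\le0).
\end{equation}
Items 1--3 concern both equations \eqref{eq:pde}, with the cell and the mean
specified in Section~\ref{sec:setting}, for small $\delta$ and
$-\delta^2/10\le\sigma\le\sigma_0$, where $\sigma_0>0$ is a small constant.
\begin{enumerate}
\item \textbf{Emergent symmetry on a ball of data.} All solutions from a ball of
radius $c_0\delta$ converge to stripes of one orientation. Each of them passes
within $e^{-cT}$ of a mirror-symmetric saddle (Theorem~\ref{thm:dyn}).
\item \textbf{Matching precision bounds in every channel system.} With exact
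time integration and worst-case errors relative to each channel, the precision
needed is of order $T$ bits (Theorem~\ref{thm:main}). The lower bound holds for
all but a fraction $e^{-cT}$ of the positions of the frame. Its constants do not
depend on the group, the orthonormal basis or the number of channels, and
redundant Parseval systems are included.
\item \textbf{Loss of information under round-to-nearest.} Fix $\sigma\ge0$ and
a linear storage format, and place and reflect the datum at random. If the
precision and the underflow exponent are at most a small multiple of $T$, no
algorithm can predict the orientation from a correctly rounded checkpoint,
taken near the saddle, much better than by guessing
(Theorem~\ref{thm:check}).
\item \textbf{No such gap for the non-conserved equation.} For the Allen--Cahn
equation on a fixed torus, a margin $\delta$ in the maximum norm means that
$O(\log(1/\delta))$ bits suffice (Proposition~\ref{prop:AC}).
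\end{enumerate}
These results contradict no theorem of~\cite{LL}. They show that its relative
accuracy cannot in general be continued from the first crossing to the steady
state.

The three-mode system and its equilibria are classical in the theory of
irregular hexagons; see Malomed, Nepomnyashchy and Nuz~\cite{MNN} and
Matthews~\cite[\S3.2]{Matthews}. The closest earlier work on the mechanism
concerns loss of memory in noisy heteroclinic networks, studied by Stone and
Holmes~\cite{SH} and Bakhtin~\cite{Bakhtin}. Contraction followed by expansion
also underlies delayed loss of stability~\cite{Lythe,SS} and the spurious
synchronization of coupled maps in finite precision~\cite{PPM}. The network
results concern hyperbolic saddles and nondegenerate noise, which breaks every
symmetry. Our errors vanish on every protected subspace, and the scheme may
choose those subspaces. What we add is a rigorous example in the standard
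phase-field equations, the exponential gap between conditioning and precision,
and a lower bound that is uniform over channel systems. Precision proportional
to the simulated time is familiar from chaotic problems~\cite{HuLiao}. Here it
is needed for a gradient flow with well-conditioned data and without thin
interfaces.

Section~\ref{sec:setting} introduces the example and Section~\ref{sec:dyn}
describes its exact dynamics. Section~\ref{sec:prec} proves the precision
bounds, and Section~\ref{sec:concl} concludes. The longer proofs are in the
appendices. We report no experiments and do not compute the constants.

%======================================================================
\section{Setting and reduction to three modes}\label{sec:setting}

\subsection{The equations and their symmetries}
We rescale a rectangle to $\T^2=[-\pi,\pi)^2$, with normalized measure, so that
$\cD=-\alpha\partial_x^2-\beta\partial_y^2$. We impose
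$u(x+\pi,y+\pi)=u(x,y)$, which makes the periodic cell a rhombus. This is one of
the half-period symmetries that the schemes of~\cite{LL} preserve exactly. For
small $\eps>0$ and $r$ near $\frac32$, choose the mean $m$ and the coefficients
by
\[
 m=-\frac{\eps}{4\sqrt3},\qquad 4\alpha=1-3m^2-\eps^2,\qquad
 \alpha+\beta=1-3m^2-r\eps^2 .
\]
Thus $\kappa\approx\frac12$, and the side ratio of the rectangle is close to
$\sqrt3$. With $u=m+\eps w/\sqrt3$, equation \eqref{eq:pde} becomes
\begin{equation}\label{eq:w}
 \partial_tw=\cM\big(\cL w+\eps^2F(w)\big),\qquad \cL=1-3m^2-\cD,\qquad
 F(w)=\tfrac14\big(w^2-\overline{w^2}\big)-\tfrac13\big(w^3-\overline{w^3}\big).
\end{equation}
Let $H$ be the space of real mean-zero $L^2$ functions with the above
periodicity, with norm $\|\cdot\|$, and let $X=H\cap H^{1/2}$. The flow $\Phi_t$
of \eqref{eq:w} commutes with the shifts $S_zw=w(\cdot+z)$, the inversion
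$(x,y)\mapsto(-x,-y)$ and the mirror $R\colon y\mapsto-y$.

Put $k_1=(1,1)$, $k_2=(1,-1)$ and $k_3=(-2,0)$, so that $k_1+k_2+k_3=0$. Let $P$
be the projection onto these modes and let $Q=1-P$. We identify
\[
 Pw=\sum_{j=1}^3\big(a_je^{ik_j\cdot(x,y)}+\text{c.c.}\big)
 \qquad\text{with}\qquad a=(a_1,a_2,a_3)\in\C^3 .
\]
On the three modes $\cL$ equals $\eps^2r,\eps^2r,\eps^2$, and $\cM=1+O(\eps^2)$.
On $QH$ we have $\cM\cL\le-\frac32$. The symmetries act on $\C^3$ by
$a_j\mapsto e^{ik_j\cdot z}a_j$, by complex conjugation, and by
$a_1\leftrightarrow a_2$.

\subsection{The reduced system}
Write $\rho_j=|a_j|^2$. Computing $PF(a)$ at $r=\frac32$ leads to the vector
field $G_0$ given by
\begin{equation}\label{eq:G0}
\begin{aligned}
 \dot a_1&=\tfrac32a_1+\tfrac12\bar a_2\bar a_3-a_1(\rho_1+2\rho_2+2\rho_3),\\
 \dot a_2&=\tfrac32a_2+\tfrac12\bar a_1\bar a_3-a_2(2\rho_1+\rho_2+2\rho_3),\\
 \dot a_3&=a_3+\tfrac12\bar a_1\bar a_2-a_3(2\rho_1+2\rho_2+\rho_3).
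\end{aligned}
\end{equation}
Bars on amplitudes denote conjugation, and dots refer to the slow time
$s=\eps^2t$. This is the gradient system $\dot a_j=-\partial V/\partial\bar a_j$
with
\[
 V=-\tfrac32(\rho_1+\rho_2)-\rho_3-\operatorname{Re}(a_1a_2a_3)
   +\tfrac12\sum_j\rho_j^2+2\sum_{i<j}\rho_i\rho_j .
\]
Fix a ball $\mathcal K\subset\C^3$ whose interior contains $\{V\le0\}$, and a
radius $R_0$ much larger than the $X$-norms of its elements. The next lemma is
standard; see \ref{app:red}.

\begin{lemma}[smoothing and reduction]\label{lem:red}
For small $\eps$ and $|r-\frac32|\le1$ the following hold, with constants
independent of $\eps$ and $r$.
\begin{enumerate}
\item[(i)] For $0<t\le1$, the map $\Phi_t$ is smooth on the ball $\|w\|\le R_0$
of $H$, with bounded first and second derivatives. As a map from this ball to
$X$, $\Phi_1-e^{\cM\cL}$ is $O(\eps^2)$ in $C^2$.
\item[(ii)] Cut off the nonlinearity outside the ball $\|w\|_X\le R_0$. There is
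an invariant graph $\cW=\{a+h(a)\}$, with $h\colon\C^3\to QX$ equivariant and
$\|h\|_{C^5}\le C\eps^2$. The flow on $\cW$ is $\dot a=G(a)$, where $G$ is
equivariant and
\[
 G=G_0+(r-\tfrac32)(a_1,a_2,0)+O(\eps^2)\qquad\text{in }C^5(\mathcal K).
\]
\item[(iii)] Every solution $w$ of the cut-off equation is tracked by a solution
$\tilde w$ on $\cW$. With $d_0=\dist_X(w(0),\cW)$,
\[
 \|w(t)-\tilde w(t)\|_X\le Ce^{-t}d_0,\qquad
 |Pw(0)-P\tilde w(0)|\le C\eps^2d_0 .
\]
\end{enumerate}
\end{lemma}

Below, $d_0$ is always small and the tracking orbit stays in $\mathcal K$, so the
cut-off is inactive.

\begin{proposition}[steady states]\label{prop:steady}
If $\sigma_0$ is small, $\eps^2\ll\sigma_0$ and $|r-\frac32|\le2\sigma_0$, then
\eqref{eq:w} has the following steady states on $\cW$.
\begin{enumerate}
\item[(i)] \emph{Vertical stripes} $w_\circ(x)\approx2\cos2x$. Their largest
growth rate, over perturbations with zero $y$-average, is $\eps^2\sigma$. Here
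$\sigma=r-\frac32+O(\eps^2)$ is continuous in $r$, so it takes every value in
$[-\sigma_0,\sigma_0]$.
\item[(ii)] \emph{Oblique stripes:} a circle $\cE_1$ of translates of a function
of $x+y$, and its mirror image $\cE_2=R\cE_1$. Both circles are exponentially
attracting in $H$.
\item[(iii)] A \emph{rhombic saddle} $w_*=Rw_*$, whose amplitudes are real and
positive. Its linearization has exactly one positive eigenvalue. This eigenvalue
is simple, and its eigenfunction $\psi$ can be normalized by $P\psi=(1,-1,0)$.
\end{enumerate}
\end{proposition}

The proof is in \ref{app:dyn}, where $\sigma_0$, $\eps$ and a small constant
$c_0$ are fixed. Apart from the uses of Lemma~\ref{lem:red}, positive constants
$c,C,\delta_0$ may from now on depend on these three numbers. They do not depend
on $r$, $\delta$ or the datum.

%======================================================================
\section{Why the asymmetry is lost: exact dynamics}\label{sec:dyn}

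We assume throughout that
\begin{equation}\label{eq:range}
 0<\delta\le\delta_0,\qquad -\delta^2/10\le\sigma\le\sigma_0 ,
\end{equation}
and we define $T$ by \eqref{eq:T}. Note that $T\ge\log(1/\delta)$. The data are
taken from the ball
\[
 \mathcal B_\delta=\{w_0\in H:\ \|w_0-w_\circ-2\delta\cos(x+y)\|\le c_0\delta\}.
\]
A reflection in a horizontal or vertical line exchanges $|a_1|$ and $|a_2|$. So
no element of $\mathcal B_\delta$ is even or odd about any such line.

\begin{theorem}[emergent symmetry]\label{thm:dyn}
Assume \eqref{eq:range}, let $w_0\in\mathcal B_\delta$, and let
$w(t)=\Phi_t(w_0)$.
\begin{enumerate}
\item[(i)] The solution converges to a point of $\cE_1$, and
$\dist(w(t),\cE_1)\le Ce^{-c(t-CT)}$ for $t\ge CT$.
\item[(ii)] There are $z_0\in\T^2$ and $t_*\in[cT,CT]$ such that
\[
 \|w(t)-S_{z_0}w_*\|\le e^{-cT}\qquad\text{for }t_*\le t\le t_*+1 .
\]
\end{enumerate}
\end{theorem}

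The proof is in \ref{app:dyn}. Part (i) says that the orientation is well
conditioned: it survives errors of size comparable to $\delta$ in the datum and,
around $\sigma=0$, of size comparable to $\delta^2$ in $\sigma$. At time $t_*$,
however, it hinges on one linear functional. Put
\[
 \ell=\cM^{-1}\psi\big/\langle\cM^{-1}\psi,\psi\rangle .
\]

\begin{proposition}[the decision at the saddle]\label{prop:saddle}
Let $v\in H$ with $\|v\|\le c$. The solution starting at $w_*+v$ converges to a
point of $\cE_1$ if $\langle\ell,v\rangle>C\|v\|^2$, and to a point of $\cE_2$
if $\langle\ell,v\rangle<-C\|v\|^2$.
\end{proposition}

This is proved in \ref{app:saddle}.

%======================================================================
\section{Precision bounds for channel schemes}\label{sec:prec}

\subsection{Formats and runs}
\begin{definition}\label{def:format}
A \emph{format} is a finite or countable family of bounded linear maps $A_i$
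from $H$ to Hilbert spaces, with $\sum_i\|A_iv\|^2=\|v\|^2$ for all $v$. Its
\emph{shift} by $\zeta\in\T^2$ is the format $(A_iS_\zeta)$. A
\emph{$p$-bit run} with step $\tau\in(0,1]$ is a sequence with $w^0=w_0$ and
\[
 w^{n+1}=\Phi_\tau(w^n)+\sum_iA_i^*\eta_i^n,\qquad
 \|\eta_i^n\|\le2^{-p}\,\|A_i\Phi_\tau(w^n)\| .
\]
\end{definition}

The isotypic projections of any finite group of grid symmetries form a format.
So do the Fourier, cosine and sine coefficients, and the suitably scaled grid
values of a truncated Fourier series together with one block for the tail.
Storing several formats side by side, with weights whose squares sum to one,
again gives a format. The total error in a step is at most
$2^{-p}\|\Phi_\tau(w^n)\|$.

The model has no discretization error and no underflow. A zero channel receives
no error, and every channel is relatively accurate. These are the two rounding
guarantees of~\cite{LL}, the second in a stronger form.

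\subsection{No format is adapted to many translates of the saddle}
We use a standard sublevel estimate; compare~\cite{CCW}.

\begin{lemma}\label{lem:sub}
Given $\gamma,\eta,K>0$, there are $C,\theta>0$ with the following property. Let
$g\colon\T^2\to\mathbb R$ satisfy $\max|g|\ge\eta$ and extend holomorphically to
$|\operatorname{Im}z|<\gamma$ with $|g|\le K$. Then
$|\{z\in\T^2:|g(z)|\le\xi\}|\le C\xi^\theta$ for all $\xi>0$.
\end{lemma}

\begin{proof}
By Montel's theorem and the identity theorem, there are $n$ and $c$ such that at
every real point some derivative of $g$ of order at most $n$ has modulus at
least $c$. The derivatives of order up to $n+1$ are uniformly bounded. Hence a
bounded number of discs cover $\T^2$, on each of which one directional
derivative of order $j\le n$ is bounded away from zero. If $j=0$ there is
nothing to prove for small $\xi$. Otherwise apply, on each line in that
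direction, the elementary fact that $|f^{(j)}|\ge c$ on an interval implies
$|\{|f|\le\xi\}|\le C(\xi/c)^{1/j}$.
\end{proof}

At the saddle $S_zw_*$, the largest change that one rounding can make in the
deciding functional is $2^{-p}\Gamma(z)$, where
\[
 \Gamma(z)=\sum_i\|A_iS_z\ell\|\,\|A_iS_zw_*\| .
\]
This vanishes when the saddle and its unstable mode lie in different channels,
which is the situation exploited in~\cite{LL}. The next lemma shows that every
format is far from this situation for most $z$.

\begin{lemma}[uniform bound over formats]\label{lem:format}
There are $C,\theta>0$, independent of the format, such that
$|\{z:\Gamma(z)\le\xi\}|\le C\xi^\theta$ for all $\xi>0$.
\end{lemma}

\begin{proof}
The functions $w_*$ and $\psi$ solve elliptic equations with analytic
coefficients, uniformly in $r$. By analytic regularity, the Fourier coefficients
of $w_*$ and $\ell$ are $O(e^{-3\gamma|k|})$ for some $\gamma>0$. Let $e_k$ be
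the Fourier basis of the complexification of $H$. Discard any $A_i=0$, and put
\[
 n_i=\sum_ke^{-\gamma|k|}\|A_ie_k\|^2,\qquad
 f_i(z)=\frac{\|A_iS_z\ell\|^2}{n_i},\qquad
 g_i(z)=\frac{\|A_iS_zw_*\|^2}{n_i}.
\]
Then $\Gamma=\sum_in_i\sqrt{f_ig_i}$, and $\sum_in_i=\sum_ke^{-\gamma|k|}$ does
not depend on the format. Expand $f_i$ as a double Fourier series. It extends
holomorphically to $|\operatorname{Im}z|<\gamma$, where Cauchy--Schwarz gives
\[
 |f_i|\le n_i^{-1}\Big(\sum_k|\hat\ell_k|e^{\gamma|k|}\|A_ie_k\|\Big)^2\le K .
\]
The same bound holds for $g_i$.

Both $\ell$ and $w_*$ have a $k_1$-coefficient bounded away from zero. Hence
there is $z_1$ with
\[
 c\le|\langle S_{z_1}\ell,w_*\rangle|
  =\Big|\sum_i\langle A_iS_{z_1}\ell,A_iw_*\rangle\Big|
  \le\sum_in_i\sqrt{f_i(z_1)g_i(0)} .
\]
Let $J$ be the set of $i$ with $\max f_i\ge\eta$ and $\max g_i\ge\eta$. The
other indices contribute at most $\sqrt{K\eta}\sum_in_i$ to the last sum. For a
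small $\eta$, independent of the format, this is at most $c/2$. Therefore
$n_J:=\sum_{i\in J}n_i\ge c/(2K)$.

For $i\in J$, Lemma~\ref{lem:sub} shows that $Z_i=\{\min(f_i,g_i)\le\xi\}$ has
measure at most $C\xi^\theta$. By Markov's inequality,
$\sum_{i\in J}n_i\mathbf 1_{Z_i}\le n_J/2$ outside a set of measure
$2C\xi^\theta$. Outside that set $\Gamma\ge\xi n_J/2$.
\end{proof}

\subsection{Core bounds}
\begin{theorem}[the precision needed is of order $T$]\label{thm:main}
Assume \eqref{eq:range}. Let $w_0\in\mathcal B_\delta$, let $\tau\in(0,1]$, and
let $(A_i)$ be any format.
\begin{enumerate}
\item[(i)] Let $p\le cT$. For all $\zeta$ outside a set of measure $e^{-cT}$,
the shifted format $(A_iS_\zeta)$ has a $p$-bit run that makes an error in only
one step and converges to a point of $\cE_2$.
\item[(ii)] Let $p\ge C_\tau T$. Then every $p$-bit run satisfies
$\limsup_n\dist(w^n,\cE_1)\le C_\tau2^{-p}$.
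\end{enumerate}
The constants do not depend on the format, and $c$ does not depend on $\tau$.
\end{theorem}

\begin{proof}
(i) Let $\xi=e^{-c_1T}$ be the bound in Theorem~\ref{thm:dyn}(ii). Make no error
until a step ends at a time $t\in[t_*,t_*+1]$. Write $w(t)=S_{z_0}w_*+v_0$, so
that $\|v_0\|\le\xi$. Put $A_i'=A_iS_\zeta$ and $\ell'=S_{z_0}\ell$. In this
step choose
\[
 \eta_i=-\xi^{1/3}\,\|A_i'w(t)\|\,\frac{A_i'\ell'}{\|A_i'\ell'\|},
\]
with $\eta_i=0$ if $A_i'\ell'=0$. This is allowed when $p\le c_1T/(3\log2)$.

The new state is $S_{z_0}w_*+v$, where $v=v_0+\sum_i(A_i')^*\eta_i$. By
Cauchy--Schwarz,
\[
 \|v\|\le C\xi^{1/3},\qquad
 \langle\ell',v\rangle\le-\xi^{1/3}\,\Gamma(\zeta+z_0)+C\xi .
\]
By Lemma~\ref{lem:format}, $\Gamma(\zeta+z_0)\ge\xi^{1/6}$ outside a set of
measure $C\xi^{\theta/6}$. For these $\zeta$ we get
$\langle\ell',v\rangle\le-\frac12\xi^{1/2}$, while $\|v\|^2\le C\xi^{2/3}$. Make
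no further errors. Proposition~\ref{prop:saddle}, shifted by $z_0$, gives
convergence to $\cE_2$.

(ii) Let $K\ge2$ be a Lipschitz constant of $\Phi_\tau$ from
Lemma~\ref{lem:red}(i). By induction, $\|w^n-w(n\tau)\|\le CK^n2^{-p}$ as long
as this bound is small. By Theorem~\ref{thm:dyn}(i), the run therefore reaches a
fixed small neighbourhood of $\cE_1$ within $CT/\tau$ steps if $C_\tau$ is
large. In that neighbourhood a fixed number of exact steps halves the distance
to $\cE_1$, and the errors in those steps add at most $C_\tau2^{-p}$. Iterating
proves the claim.
\end{proof}

\begin{remark}[size of the gap]
At $\sigma=0$ the equation is fixed and the precision needed is of order
$\delta^{-2}$. Take $w_0=w_\circ+2\delta\cos(x+y)$, with $\delta$ uniform in
$(0,\delta_0]$ and the frame placed at random. For large $p$, the probability
that some $p$-bit run ends with the wrong orientation is of order $p^{-1/2}$. It
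thus decays only logarithmically with the unit roundoff. For fixed $\sigma>0$
the vertical stripes have a positive transverse growth rate, as
in~\cite[Cor.~4.6]{LL}. The precision needed is then of order
$\sigma^{-1}\log(1/\delta)$ as $\delta\to0$.
\end{remark}

\begin{remark}[a shift of the frame at $t=0$]
Let $\zeta$ be chosen from the datum, as in CF-ISM. For $p\le cT$, the shifts
that protect the orientation fill at most a fraction $C\,10^{2d}e^{-cT}$ of any
square of side $10^{-d}$. So a shift that is uncertain in its $d$th digit fails
for most values of the uncertainty, unless $d$ is of order $T$. The theorem does
not exclude a method that lands in the exceptional set. Nor does it cover
methods that move the frame during the run, or that store a nonlinear
coordinate such as $I$.
\end{remark}

\subsection{Round-to-nearest checkpoints}
Theorem~\ref{thm:main}(i) concerns worst-case errors. The next result concerns
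the actual rounding map. Let $\mathrm{RN}$ round to the nearest binary
floating-point number with $p$ significant bits, with gradual underflow down to
$2^{-E}$ and without overflow.

\begin{theorem}[a checkpoint forgets the orientation]\label{thm:check}
Fix $r$ with $0\le\sigma\le\sigma_0$, and bounded linear functionals
$\phi_1,\dots,\phi_M$ on $H$. There is $c'>0$, depending on these, such that the
following holds for all small $\delta$, all $w_0\in\mathcal B_\delta$ and all
$p,E\le c'T$.

Start from $S_zw_0$ or from $S_zRw_0$, each with probability $\frac12$, with $z$
uniform on $\T^2$. Solve \eqref{eq:w} exactly up to the time $t_*$ that
Theorem~\ref{thm:dyn} assigns to $w_0$, and store the $M$ numbers
$\mathrm{RN}(\phi_j(w(t_*)))$. Then every rule that reads these numbers predicts
whether the limit lies in $\cE_1$ or in $\cE_2$ with probability at most
$\frac12+e^{-c'T}$.

The restriction on $E$ can be dropped if no $\phi_j$ vanishes on all translates
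of $w_*$.
\end{theorem}

The last condition holds, for example, for the grid values of a truncated
Fourier series that contains the mode $k_1$. At $t=0$, by contrast, comparing
$|a_1|$ with $|a_2|$ always gives the right answer.

\begin{proof}
The two choices have limits in $\cE_1$ and $\cE_2$, respectively. Since
$Rw_*=w_*$, in both cases $w(t_*)$ lies within $e^{-cT}$ of $S_\zeta w_*$ for a
$\zeta$ that is uniform and independent of the choice. Put
$g_j(\zeta)=\phi_j(S_\zeta w_*)$. Then $|\phi_j(w(t_*))-g_j(\zeta)|\le\xi$, where
$\xi=Ce^{-cT}$. It suffices to show that the stored numbers equal
$\mathrm{RN}(g_j(\zeta))$, except with probability $e^{-c'T}$.

If $g_j\equiv0$, both numbers round to zero, because $\xi<2^{-E-1}$ for small
$c'$. This is the only use of the bound on $E$.

Otherwise $g_j$ is analytic and has mean zero, so it is not constant.
Lemma~\ref{lem:sub} then applies to $g_j-b$, uniformly for bounded $b$. The two
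numbers can round differently only if $|g_j(\zeta)|\le2\xi$, or if $g_j(\zeta)$
is within $\xi$ of a rounding breakpoint $b$ with $\xi\le|b|\le C$. There are at
most $C2^pT$ such breakpoints. The total probability is therefore at most
$CM2^pT\xi^\theta$, which is below $e^{-c'T}$ when $c'$ and $\delta$ are small.
\end{proof}

\subsection{The non-conserved equation}
The main benchmarks of~\cite{LL} concern the ordinary Allen--Cahn equation. Its
comparison principle prevents the gap, as the theory of monotone systems
suggests~\cite{Hirsch}. We prove the following quantitative form in
\ref{app:AC}.

\begin{proposition}\label{prop:AC}
Consider $\partial_tu=\kappa^2\Delta u+u-u^3$ on a fixed flat torus, with
$\kappa$ fixed. Let $|u_0|\le1$ and $0<\delta\le\frac12$, and suppose that the
solution from $u_0-\delta$ converges to $+1$. Then the solution from $u_0$
satisfies $u\ge\frac34$ for $t\ge C\log(1/\delta)$. Consequently, a run with
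step $\tau$ and maximum-norm errors at most $\delta^{C_\tau}$ per step
eventually stays above $\frac12$.
\end{proposition}

%======================================================================
\section{Conclusions}\label{sec:concl}

Symmetry channels protect the symmetries that are present in the datum and
aligned with the frame. The conserved flows \eqref{eq:pde} can create a mirror
symmetry on the way to equilibrium and then amplify the remaining asymmetry. In
the example above, the guarantees of exact zero channels and channelwise
relative accuracy secure the final state only with a number of bits
proportional to the duration of the transient, for all but exponentially few
frames. At the critical parameter this number is exponential in the number of
bits that the datum requires.

The lower bounds apply to linear formats fixed during the run, and they are
stated for exact time integration. Whether a scheme that follows emerging
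symmetry axes can avoid the barrier remains open.

\appendix
\section{Proof of Lemma~\ref{lem:red}}\label{app:red}

(i) In two dimensions $H^{1/2}\subset L^4$ and $L^{4/3}\subset H^{-1/2}$. Hence
$F$ is a bounded polynomial map from $X$ to $H^{-1/2}$. Put $q=\frac14$ if
$\cM=1$, and $q=\frac18$ if $\cM=\cD$. The Fourier symbols give, for $0<t\le1$,
\[
 \|e^{t\cM\cL}\|_{H\to X}\le Ct^{-q},\quad
 \|e^{t\cM\cL}\cM\|_{H^{-1/2}\to X}\le Ct^{2q-1},\quad
 \|e^{t\cM\cL}\cM\|_{H^{-1/2}\to H}\le Ct^{3q-1}.
\]
Following Kato and Weissler, use the norm
$\|w\|_*=\sup_{0<t\le1}(\|w(t)\|+t^q\|w(t)\|_X)$. We have
\[
 \int_0^t(t-t')^{2q-1}t'^{-3q}\,dt'=Ct^{-q},\qquad
 \int_0^t(t-t')^{3q-1}t'^{-3q}\,dt'=C .
\]
So the Duhamel term is $\eps^2$ times a bounded polynomial map in this norm. The
contraction principle and the implicit function theorem give (i).

(ii), (iii) Write the cut-off equation as
\[
 \partial_tw=\cM\cL Qw+\eps^2N(w),\qquad
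 N(w)=\chi(\|w\|_X^2)\,\cM\big(\eps^{-2}\cL Pw+F(w)\big),
\]
with $\chi$ smooth, compactly supported and equal to $1$ on $[0,R_0^2]$. The map
$N$ is equivariant and has bounded derivatives of every order from $X$ to
$Y=\cM H^{-1/2}$. The linear part vanishes on $PX$, and
\[
 \|e^{t\cM\cL}Q\|_{X\to X}\le e^{-3t/2},\qquad
 \|e^{t\cM\cL}Q\|_{Y\to X}\le Ct^{2q-1}e^{-3t/2}.
\]

Under these hypotheses, and for small $\eps$, the global centre manifold theorem
with asymptotic phase \cite[\S6.1]{Henry}, \cite{ChowLu} gives the following.
There is a unique bounded invariant graph, it is of class $C^5$, and the first
estimate in (iii) holds. Uniqueness implies equivariance. The graph satisfies
\[
 h(a)=\eps^2\int_{-\infty}^0e^{-t\cM\cL}QN(w(t;a))\,dt ,
\]
where $w(\cdot\,;a)$ is the orbit on $\cW$ through $a+h(a)$. Differentiating
gives $\|h\|_{C^5}\le C\eps^2$. The reduced field is $G(a)=PN(a+h(a))$, which
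has the stated expansion. Finally,
\[
 P(w-\tilde w)(0)=-\eps^2\int_0^\infty P\big(N(w)-N(\tilde w)\big)\,dt
\]
gives the second estimate in (iii). \qed

\section{Proof of Proposition~\ref{prop:steady} and Theorem~\ref{thm:dyn}}
\label{app:dyn}

Let $\omega=\|G-G_0\|_{C^5(\mathcal K)}\le C(\eps^2+\sigma_0)$. We first choose
a small number $B_1$ in Step~4. We then take $\omega$, and hence $\sigma_0$ and
$\eps$, small in terms of $B_1$. We choose $\delta_0$ last.

\paragraph{Step 1 (the invariant cone)}
Put $I=\rho_1-\rho_2$. Along \eqref{eq:G0},
\[
 \dot I=\mu I,\qquad \mu=3-2\rho_1-2\rho_2-4\rho_3 .
\]
A point with $I=0$ can be shifted in $y$ so that $a_1=a_2$. It therefore lies in
the fixed-point space of a shifted mirror. That space is invariant under $G$ and
is contained in $\{I=0\}$. So the cone $\{I=0\}$ is invariant under $G$.

It follows that $g=dI\cdot(G-G_0)$ vanishes on the cone, and
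$\|g\|_{C^2}\le C\omega$. For fixed $a_3$ the cone spans $\C^2$, so the gradient
of $g$ in $(a_1,a_2)$ vanishes at $a_1=a_2=0$. This gradient is thus at most
$C\omega(|a_1|+|a_2|)$. Reducing the larger of $|a_1|,|a_2|$ to the smaller
reaches the cone along a segment of length $\big||a_1|-|a_2|\big|$. Hence
$|g|\le C\omega|I|$, and along $G$
\begin{equation}\label{eq:Idot}
 |\dot I-\mu I|\le C\omega|I| .
\end{equation}
In particular the sign of $I$ is conserved.

\paragraph{Step 2 (equilibria)}
Consider an equilibrium of $G_0$ with $I\ne0$. Then $\mu=0$, and the first two
equations of \eqref{eq:G0} give $a_1a_2=\frac12\bar a_3$. If $a_3\ne0$, the
third equation gives $\rho_3=\frac7{12}$. Then $\rho_1+\rho_2=\frac13$ and
$\rho_1\rho_2=\frac7{48}>\frac1{36}$, which is impossible. So $a_3=0$, and the
equilibrium is a shift of $(\sqrt{3/2},0,0)$ or of $(0,\sqrt{3/2},0)$. At these
points $V=-\frac98$. At the first, the eigenvalues are $-3$, the zero eigenvalue
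of the shift and, twice, those of the negative definite matrix
\[
 \begin{pmatrix}-3/2&\sqrt{3/8}\\ \sqrt{3/8}&-2\end{pmatrix}.
\]

The equilibria with $a_1=a_2=0$ are $0$, where $V=0$, and the shifts of
$(0,0,1)$, where $V=-\frac12$. Any other equilibrium with $I=0$ can be shifted
so that $a_1=a_2>0$. The first equation then shows that $a_3$ is real, and the
equations reduce to
\[
 3a_1^2=\tfrac32+\tfrac12a_3-2a_3^2,\qquad
 (a_3-1)\big(5a_3^2+2a_3-\tfrac34\big)=0 .
\]
The root $a_3=1$ gives $a_1=0$. The roots $a_3=(-2\pm\sqrt{19})/10$ give
\[
 (a_1^2,a_3,V)\approx(0.502,\ 0.236,\ -0.811)\qquad\text{and}\qquad
 (0.124,\ -0.636,\ -0.369).
\]

Call the first of these $a_*$. On the real plane $a_1=a_2$, its Jacobian is
\[
 \begin{pmatrix}-6a_1^2&a_1(\frac12-4a_3)\\
 2a_1(\frac12-4a_3)&1-3a_3^2-4a_1^2\end{pmatrix},
\]
with trace about $-4.19$ and determinant about $3.35$. The direction $(1,-1,0)$
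has eigenvalue $\mu(a_*)\approx0.77$. The imaginary directions carry two zero
eigenvalues from the shifts. They also carry one negative eigenvalue, because
$\vartheta=\arg(a_1a_2a_3)$ obeys
\[
 \dot\vartheta=-\tfrac12|a_1a_2a_3|\sum_j\rho_j^{-1}\,\sin\vartheta .
\]

The equilibria $(0,0,1)$, $(\sqrt{3/2},0,0)$ and $a_*$ are nondegenerate within
the real fixed-point spaces $\{a_1=a_2=0\}$, $\{a_2=a_3=0\}$ and $\{a_1=a_2\}$,
respectively. So they persist for $G$, together with their shifts, and the
nonzero eigenvalues keep their signs. We write $a_\circ$ for the continuation of
$(0,0,1)$ and keep the name $a_*$. Their lifts to $\cW$ are $w_\circ$ and $w_*$,
and the lifts of the stripe circles are $\cE_1$ and $\cE_2$.

At any of these states, the linearization $\cM(\cL+\eps^2F'(w))$ is
self-adjoint for $\langle\cM^{-1}\cdot,\cdot\rangle$. By min--max, applied on
$QH$, at most six of its eigenvalues exceed $-1$. These are the eigenvalues of
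$\eps^2DG$. This proves Proposition~\ref{prop:steady}(iii). With
Lemma~\ref{lem:red}(i),(iii) it also proves (ii).

At $a_\circ$, the double eigenvalues on $a_1=\bar a_2$ and on $a_1=-\bar a_2$
are
\[
 \sigma=r-\tfrac32+O(\eps^2)\qquad\text{and}\qquad r-\tfrac52+O(\eps^2).
\]
The function $w_\circ$ does not depend on $y$, so it does not depend on $r$. The
linearization at $w_\circ$ depends analytically on $r$, so $\sigma$ is
continuous. This proves (i).

\paragraph{Step 3 (below the energy of the vertical stripes)}
Let $U=\{V\le-\frac12-B_1^2\}$. Its boundary is a regular level of $V$, so $U$
is forward invariant under $G$ for small $\omega$. It contains no point with
$a_1=a_2=0$. The equilibria of $G_0$ in $U$ are the two stripe circles and the
torus of shifts of $a_*$. We claim that, for small $\omega$:
\begin{enumerate}
\item[(a)] every orbit of $G$ in $U\cap\{I=0\}$ converges to a shift of $a_*$,
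at a uniform exponential rate;
\item[(b)] every orbit of $G$ that starts in $U$ with $I=I_0>0$ converges to a
point of $P\cE_1$, and it enters any fixed neighbourhood of $P\cE_1$ within time
$C(1+|\log I_0|)$.
\end{enumerate}

The field $G_0$ is a gradient field, so the torus attracts every point of the
compact set $U\cap\{I=0\}$. By Step~2, the torus is a normally attracting
manifold of equilibria inside the cone. Both properties persist under the small
perturbation, which preserves the cone. This gives (a).

Since $\mu>0$ on the torus, there is $s_0$ such that $\int_0^{s_0}\mu\,ds\ge2$
on all $G_0$-orbits in $U\cap\{I=0\}$. By continuity and \eqref{eq:Idot}, there
is $\eta>0$ with the following property for all small $\omega$. On every
$G$-orbit that starts in $U\cap\{|I|\le\eta\}$, $|I|$ at least doubles in time
$s_0$. So an orbit as in (b) reaches $I\ge\eta$ within time $C(1+|\log I_0|)$.

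A $G_0$-orbit in $U$ with $I>0$ cannot converge to the torus, where $I$ would
grow. It therefore converges to the first stripe circle. The compact set
$U\cap\{I\ge\eta\}$ thus lies in the basin of this normally attracting circle.
It stays in the basin for small $\omega$, with uniform entry times. This gives
(b).

\paragraph{Step 4 (the slow passage)}
Let $w_0\in\mathcal B_\delta$. By Lemma~\ref{lem:red}(i),
\[
 w(1)=w_\circ+2\delta\cos(x+y)+O\big((c_0+\eps^2)\delta\big)\quad\text{in }X .
\]
By Lemma~\ref{lem:red}(iii), the solution is tracked from time $1$ by an orbit
of $G$ with
\begin{equation}\label{eq:init}
 a(0)=a_\circ+(\delta,0,0)+O\big((c_0+\eps^2)\delta\big).
\end{equation}
The implied constants are independent of $c_0$ and $\eps$, and we fix $c_0$
small.

Near $a_\circ$, factor out the shifts in $x$ by requiring $a_3>0$. This changes
neither $I$ nor $V$. Use the coordinates
\[
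 b=\tfrac12(a_1+\bar a_2),\qquad b'=\tfrac12(a_1-\bar a_2),\qquad
 d=a_3-(a_\circ)_3,\qquad B=|b|^2 .
\]
The quotient system is $C^5$. It commutes with a common rotation of $b$ and
$b'$ (shifts in $y$), with conjugation, and with $b'\mapsto-b'$ (the mirror
$x\mapsto-x$). Hence it also commutes with $b\mapsto-b$. Taylor's formula gives
\begin{align*}
 \dot B&=2B\big(\sigma+g_1d+g_2B+O(d^2+|b'|^2+B^2)\big),\\
 \dot d&=-g_3d+g_4B+O(d^2+|b'|^2+B^2),\\
 \dot b'&=-g_5b'+O\big(|b'|(|d|+B+|b'|^2)\big).
\end{align*}
From \eqref{eq:G0},
$(g_1,\dots,g_5)=(-\frac72,-3,2,-\frac72,1)+O(\omega)$. Put
\[
 Y=|d-g_4B/g_3|+|b'|,\qquad \nu=g_2+g_1g_4/g_3=\tfrac{25}8+O(\omega).
\]
While $B$, $Y$ and $|\sigma|$ are at most a small constant $B_1$, we obtain
\begin{equation}\label{eq:BY}
 \dot B=2B\big(\sigma+\nu B+O(Y+B^2)\big),\qquad
 \dot Y\le-\tfrac34Y+CB(B+|\sigma|).
\end{equation}
Here $\dot Y$ is an upper right derivative, and the constants do not depend on
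$B_1$.

By \eqref{eq:init}, $\delta^2/5\le B(0)\le\delta^2/3$ and $Y(0)\le C\delta$. In
the region considered $|\dot B|\le B/8$. Integrating the second inequality of
\eqref{eq:BY} therefore gives
\begin{equation}\label{eq:Y}
 Y(s)\le C\delta e^{-3s/4}+CB(s)\big(B(s)+|\sigma|\big).
\end{equation}
So $Y<B_1$, and the orbit can leave the region only through $B=B_1$.

Insert \eqref{eq:Y} into the first equation of \eqref{eq:BY}. The term
$O(\delta e^{-3s/4})$ is integrable. An integrating factor removes it and
replaces $B$ by $\tilde B=B(1+O(\delta))$. Let $\sigma_+=\max(\sigma,0)$. Since
$\sigma\ge-\delta^2/10\ge-B(0)/2$, the function $\tilde B$ increases, and its
derivative is comparable to $\tilde B(\sigma_++\tilde B)$. Moreover
\[
 \int_{\delta^2}^{\infty}\frac{dB}{B(\sigma_++B)}=T .
\]
The part of this integral beyond $B_1$ is bounded, while $T\ge\log(1/\delta)$.
Hence the orbit reaches $B=B_1$ at a time $s_1\in[cT,CT]$.

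During the passage $\mu=-1+O(B_1+\omega)$. By \eqref{eq:Idot},
$-2\le\dot I/I\le-\frac12$. Also $\delta^2/2\le I(0)\le2\delta^2$. Therefore
\begin{equation}\label{eq:Iexit}
 e^{-CT}\le I(s_1)\le e^{-cT}.
\end{equation}

In the present coordinates,
\[
 V=-\tfrac12+2d^2+7Bd+3B^2+O\big(|b'|^2+|d|^3+Bd^2+\omega\big).
\]
At time $s_1$, \eqref{eq:Y} gives $d=-\frac74B_1+O(B_1^2+\omega+\delta)$ and
$|b'|=O(B_1^2+\delta)$. Consequently
\[
 V(a(s_1))=-\tfrac12-\tfrac{25}8B_1^2+O(B_1^3+\omega+\delta)
 \le-\tfrac12-2B_1^2
\]
with our order of choices. So $a(s_1)$ lies in the interior of $U$, with a fixed
margin.

\paragraph{Step 5 (conclusion)}
The lower bound in \eqref{eq:Iexit}, claim (b) and the tracking estimate prove
Theorem~\ref{thm:dyn}(i).

By the upper bound in \eqref{eq:Iexit}, $a(s_1)$ is within $Ce^{-cT}$ of a point
of $U\cap\{I=0\}$. By claim (a), the orbit of that point converges exponentially
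to some $S_{z_0}a_*$. Gronwall's inequality gives
\[
 |a(s_1+s)-S_{z_0}a_*|\le Ce^{-cs}+Ce^{-cT}e^{Cs}.
\]
For a small constant $c_2$ and $c_2T\le s\le2c_2T$, the right-hand side is at
most $e^{-c_3T}$. The tracking error at these times is also exponentially small
in $T$. This proves Theorem~\ref{thm:dyn}(ii). \qed

\section{Proof of Proposition~\ref{prop:saddle}}\label{app:saddle}

Let $J=D\Phi_1(w_*)$, and let $\Lambda>1$ be its eigenvalue on $\psi$. The
generator is self-adjoint for $\langle\cM^{-1}\cdot,\cdot\rangle$, the rest of
its spectrum is nonpositive, and $J$ is smoothing. Hence
\[
 \|J^nv-\Lambda^n\langle\ell,v\rangle\psi\|_X\le C\|v\|\qquad(n\ge1).
\]
By Lemma~\ref{lem:red}(i), the differences $v_n=\Phi_n(w_*+v)-w_*$ satisfy
$v_{n+1}=Jv_n+O(\|v_n\|^2)$ in $X$ while they are small.

Write $\varrho=\|v\|$ and suppose that $\xi=\langle\ell,v\rangle>0$. Take a
large constant $K>\|\ell\|$, and let $n$ be the first index with
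$\Lambda^n\xi\ge K\varrho$. Then $n\ge1$ and $\Lambda^n\xi\le\Lambda K\varrho$.
We show by induction that, for $1\le j\le n$,
\begin{equation}\label{eq:vj}
 v_j=\Lambda^j\xi\psi+O(\varrho)\quad\text{in }X ,
\end{equation}
with a constant independent of $K$. If \eqref{eq:vj} holds at the earlier
indices, those iterates have norm at most $CK\varrho$. By variation of
constants, the nonlinear terms then contribute at most
\[
 C\Lambda^nK^2\varrho^2\le CK^3\varrho^3/\xi .
\]
This is at most $\varrho$ when $\xi\ge CK^3\varrho^2$, which closes the
induction.

The vector $\psi$ is tangent to $\cW$ at $w_*$. So, if $K^2\varrho\le1$, the
state $w_*+v_n$ is within $O(\varrho)$ of $\cW$. Its tracking orbit starts at
\[
 a=a_*+\Lambda^n\xi\,(1,-1,0)+O(\varrho).
\]
There $I(a)=4(a_*)_1\Lambda^n\xi+O(\varrho)$, which is positive once $K$ is
large. For small $\varrho$ this point lies in $U$. Claim (b) of \ref{app:dyn}
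gives convergence to $\cE_1$. The other case follows by applying $R$, since
$Rw_*=w_*$ and $R\ell=-\ell$. \qed

\section{Proof of Proposition~\ref{prop:AC}}\label{app:AC}

Let $\underline u$ be the solution from $u_0-\delta$, and put
$d=u-\underline u$. Then $0<d\le3$, and $\partial_td=\kappa^2\Delta d+bd$ with
$b=1-u^2-u\underline u-\underline u^2$ uniformly bounded. So $\min d$ decays at
most at a fixed exponential rate.

Let $\mathcal Z$ be the compact set of steady states other than $\pm1$. For
$f\in\mathcal Z$, the principal eigenvalue of $\kappa^2\Delta+1-3f^2$ is
positive. Indeed, either $f=0$, or some derivative of $f$ is a sign-changing
null function. By compactness and comparison with the principal eigenfunction,
there are $L,\eta>0$ with the following property. If $|b-1+3f^2|\le\eta$ on a
time interval of length $L$, for some $f\in\mathcal Z$, then $\min d$ at least
doubles over that interval.

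Ordered elements $\underline f\le f$ of $\mathcal Z$ coincide. Otherwise
$f>\underline f$ by the strong maximum principle. The set of $z$ with
$f(\cdot+z)>\underline f$ is open. It is also closed, since touching would force
equality and the two means differ. So $\min f>\max\underline f$. This is
impossible, because every element of $\mathcal Z$ has a zero: $|f|<1$ and
$\int f(1-f^2)=0$.

We claim that there is $\eta'>0$ such that $\min d$ doubles on every interval
$[t,t+L]$, with $t\ge1$, on which both solutions lose at most $\eta'$ of energy
and $\min u(t)<\frac34$. If not, parabolic compactness gives a sequence of
counterexamples that converge uniformly on their intervals to steady states
$\underline f\le f$. Here $f\ne1$. Also $\underline f\ne-1$, because an
everywhere negative solution would converge to $-1$. So both limits lie in
$\mathcal Z$, and they coincide. Then $b\to1-3f^2$, and $\min d$ doubles after
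all, a contradiction.

The energies at $t=1$ are uniformly bounded. So only boundedly many of the
intervals $[1+nL,1+(n+1)L]$ lose more than $\eta'$. Since $\min d(1)\ge c\delta$
and $d\le3$, we must have $u\ge\frac34$ after $O(\log(1/\delta))$ intervals.
This inequality persists by comparison.

Up to that time, maximum-norm errors are amplified by at most
$e^t\le\delta^{-C}$. For large $C_\tau$ the run therefore enters
$\{u\ge\frac12\}$. One exact step maps this set into $\{u\ge\frac12+c_\tau\}$
with $c_\tau>0$, so the later errors cannot take the run out of it. \qed

\end{document}
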